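# Alternating Minimization Is Nearly Optimal, Whatever Is Computed Inside the Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization solves a two-block strongly convex problem in $O(\kappa\ln(1/\varepsilon))$ alternations, where $\kappa$ is the condition number in the best block norm. Its accelerated versions attain the square root of a condition number, but only in a Euclidean norm fixed in advance. We prove that these two advantages cannot be combined, even with unlimited work inside the blocks. Suppose that each alternation reveals the whole objective as a function of the free block, together with all derivatives in both blocks. Every randomized method still needs $\Omega(\kappa\ln(1/\varepsilon)/\ln^5\kappa)$ alternations in high dimension. If $\kappa_2$ is the standard Euclidean condition number, the complexity is $\min\{\kappa,\sqrt{\kappa_2}\}\ln(1/\varepsilon)$ up to a logarithmic factor. For methods that solve block subproblems with arbitrary convex regularizers, the lower bound holds in polynomial dimension.

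**Keywords.** Convex optimization, alternating minimization, acceleration, lower complexity bounds.

## 1 Introduction

We study the problem

$$\min_{x,y\in\mathbb R^M} f(x,y),\tag{1}$$

where $f$ is smooth and strongly convex. Computations in one block, with the other block fixed, are free. We count how many times the fixed block is changed.

The basic method for (1) is alternating minimization (AM), whose Euclidean rates were obtained in [4, 5]. Tupitsa, Dvurechensky, Gasnikov and Guminov [19] observed that its linear rate $1-1/\kappa$ and its sublinear rate $O(LR^2/N)$ hold in all block norms at once. Thus AM exploits the best geometry without being told what it is. A Banach space analysis is given in [6]. Accelerated versions of AM appear in [8, 9, 11, 19], but their guarantees refer to a Euclidean norm built into the method.

It is natural to ask for a method with both properties. For quadratics one exists: conjugate gradients preconditioned by the diagonal blocks of the Hessian. In general one could hope to learn the geometry from the block subproblems, using proximal terms, changed linear terms or block Hessians.

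Earlier lower bounds do not exclude this. Those for block-coordinate methods [3, 14], proximal oracles [20] and distributed methods [2] have square-root dependence on the condition number. Acceleration is known to fail for $\ell_\infty$-smooth functions [12], for relatively smooth functions [1, 10] and for conjugate gradients with variable preconditioning [13]. These results concern local oracles or particular methods. A block subproblem is not local: one restriction of the usual maximum of affine functions to a block exposes all its pieces in that block.

Our main result, Theorem 1, shows that no computation inside the blocks helps. An alternation may return the entire function $f(\cdot,y)$ or $f(x,\cdot)$, and even the germ of $f$ along that slice. One such answer determines any quadratic. Nevertheless, every randomized method making $N$ alternations has, on some instance, relative error at least

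$$\frac{c}{\ln\kappa}\exp\Big(-\frac{CN\ln^5\kappa}{\kappa}\Big)\tag{2}$$

with probability at least $1/2$. The instance has condition number at most $\kappa$ after a linear change of variables in each block. A method that knew this change would need only $O(\sqrt\kappa\ln(1/\varepsilon))$ gradients.

Theorem 1 uses dimension exponential in $\kappa$. Theorem 2 gives (2) in polynomial dimension for methods based on convex block subproblems and derivatives of any order. We do not know whether the logarithms are necessary, or whether Theorem 1 holds in polynomial dimension.

The proof borrows the smoothed maximum of shifted coordinates from [12, 15], and insensitivity to small coordinates from [7, 20]. The hidden object is a path in a tree, revealed one edge per round as in pointer chasing [18]. There are two new ingredients. One-sided masks hide the path on an entire slice, and a system of dyadic couplings provides strong convexity without exposing it.

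## 2 Alternating minimization, oracles and notation

We write $z=(x,y)$, $f^*=\min f$, and $|\cdot|$ for the standard Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *block norm* is a norm of the form $\|z\|^2=\|x\|_X^2+\|y\|_Y^2$. It is *Euclidean* if it comes from an inner product. We call $f$ *$\kappa$-conditioned* in this norm if, for some $0<\mu\le L\le\kappa\mu$,

$$\frac\mu2\|h\|^2\le f(z+h)-f(z)-\langle\nabla f(z),h\rangle\le\frac L2\|h\|^2\quad\text{for all }z,h.\tag{3}$$

AM starts at $z^0=0$ and minimizes exactly over $x$ and $y$ in turn. We recall its rates [6, 19].

**Proposition 1.** *Let (3) hold in some block norm, let $z^*$ be the minimizer, and let $R=\max\{\|z-z^*\|:f(z)\le f(0)\}$. After $N\ge2$ block minimizations,*

$$f(z^N)-f^*\le\min\Big\{\Big(1-\frac1\kappa\Big)^{N-1}(f(0)-f^*),\ \frac{2LR^2}{N-1}\Big\}.$$

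*Proof.* After a minimization over $y$ we have $\nabla_yf=0$. Let $G$ be the dual norm of $\nabla_xf$ and $\Delta=f-f^*$. Then $\Delta\le G^2/(2\mu)$ and $\Delta\le GR$. The next step decreases $f$ by at least $G^2/(2L)$. It therefore multiplies $\Delta$ by at most $1-1/\kappa$ and increases $1/\Delta$ by at least $1/(2LR^2)$. The other block is symmetric. ∎

We use two oracles. In each, the roles of $x$ and $y$ may be exchanged at any query.

- The **slice oracle** receives $y$ and returns the germ of $f$ along $\mathbb R^M\times\{y\}$. That is, two functions give the same answer when they coincide on an open set containing this slice.
- The **proximal oracle** receives $y$ and any proper closed convex function $\rho$. It returns $x^+=\operatorname{argmin}_x\{f(x,y)+\rho(x)\}$ and the germ of $f$ at $(x^+,y)$.

The slice oracle simulates the proximal one. The latter covers exact, constrained and Bregman-proximal block steps. When $\rho$ is the indicator of a point, it gives all derivatives that exist there. A *method* is any randomized rule that makes $N$ adaptive queries and outputs a point.

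All functions whose curvature we estimate have locally Lipschitz gradients. For a fixed direction $h$, primes denote derivatives along lines with direction $h$. Bounds on second derivatives are meant almost everywhere on each such line. Integrating them twice gives inequalities of the form (3).

## 3 A function that hides a path

Let $n=2^\ell$ exceed a sufficiently large absolute constant, and put

$$r=n^{-3},\qquad\tau=n^{-6}.$$

Fix two smooth functions on $\mathbb R$. The function $\varphi$ is convex, vanishes on $(-\infty,0]$ and has slope $1$ on $[1,\infty)$. The function $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,0.9]$ and equals $1$ on $[0.99,\infty)$.

### 3.1 The tree and its norms

For an integer $D\ge1$, let $V$ be the set of words of length at most $n$ over $\{1,\dots,D\}$. Write $d(v)$ for the length of $v$, and $u\preceq v$ if $u$ is a prefix of $v$. The variables are $x,y\in\mathbb R^V$. We put $z_v=(x_v,y_v)$ and

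$$z_{u,i}=(z_v:\ v\succeq u,\ d(v)=i),$$

and define $x_{u,i}$, $y_{u,i}$ in the same way.

The hidden parameter is a word $\pi$ of length $n$, with prefixes $\pi_0=\varnothing,\pi_1,\dots,\pi_n=\pi$. Let $z^\pi$ equal $(1,1)$ at these nodes and $0$ elsewhere. Then $|z^\pi|^2=2(n+1)$.

Let $\mathcal I$ be the set of the $2n-1$ dyadic intervals $[j2^k,(j+1)2^k]\subseteq[0,n]$, where $j,k\ge0$ are integers. Their total length is $n(\ell+1)$, and each integer lies in at most $2(\ell+1)$ of them. Define

$$B_\pi(h)=|h_\varnothing|^2+\sum_{[s,t]\in\mathcal I}|h_{\pi_s}-h_{\pi_t}|^2+\sum_{v\not\preceq\pi}|h_v|^2.$$

This is the square of a Euclidean block norm. We also use a block norm that does not depend on $\pi$:

$$\|z\|^2=\max_A\sum_{v\in A}x_v^2+\max_A\sum_{v\in A}y_v^2,$$

where $A$ ranges over the antichains of $(V,\preceq)$.

**Lemma 1.** *For all $h$,*

$$\frac{|h|^2}{n+1}\le\|h\|^2\le|h|^2,\qquad \frac{\|h\|^2}{\ell+1}\le B_\pi(h)\le C\ell|h|^2.$$

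*Proof.* The $n+1$ levels are antichains, which gives the first pair. An antichain contains at most one node $\pi_i$. The interval $[0,i]$ splits into at most $\ell$ dyadic intervals, so by Cauchy–Schwarz

$$x_{\pi_i}^2\le(\ell+1)\Big(x_\varnothing^2+\sum_{[s,t]\in\mathcal I}(x_{\pi_s}-x_{\pi_t})^2\Big).$$

The same holds for $y$, and the third inequality follows. The last holds because each integer lies in at most $2(\ell+1)$ intervals. ∎

### 3.2 The construction

For a list $p$ of at most $n^3$ numbers and $\theta>0$, define

$$S_\theta(p)=\max\Big\{\langle\lambda,p\rangle-\theta\sum_j\lambda_j^{1+1/\ell}:\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.$$

**Lemma 2.** *The function $S_\theta$ is convex and nondecreasing, and $\max p-\theta\le S_\theta(p)\le\max p$. Its gradient is a probability vector and is $8\ell/\theta$-Lipschitz from $\ell_\infty$ to $\ell_1$. Deleting entries smaller than $\max p-2\theta$ does not change its value.*

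*Proof.* The first sentence is immediate. Put $q=1+1/\ell$. On the simplex, $\sum_j\lambda_j^{2-q}\le(n^3)^{1/\ell}=8$. Cauchy–Schwarz gives $\|\xi\|_1^2\le8\sum_j\lambda_j^{q-2}\xi_j^2$ in its relative interior. Hence $\sum_j\lambda_j^q$ is $1/(8\ell)$-strongly convex in $\ell_1$. As in [17], the maximizer is therefore unique, equals $\nabla S_\theta$ and has the stated Lipschitz constant.

If $p_j<p_i-2\theta$, moving mass from $j$ to $i$ increases the objective at rate at least $p_i-p_j-q\theta>0$. So $\lambda_j=0$ at the maximizer. ∎

A *cell* is a pair $\alpha=(a,[s,t])$ with $[s,t]\in\mathcal I$ and $d(a)=s$. It is *on the path* if $a=\pi_s$. Put

$$w_\alpha(z)=(z_a,z_{a,t}),\qquad \nu_\alpha(z)=\max_{s\le i\le t}|z_{a,i}|,\qquad e_\alpha=\tfrac12w_\alpha(z^\pi).$$

On the path, $e_\alpha$ is a unit vector with four entries $1/2$. Off the path it is zero. We omit the index $\alpha$ when the cell is fixed. Each cell carries three kinds of terms.

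**The coupling.** With $w=w(z)$, let

$$T(z)=\chi\Big(\frac{|w|}{r}\Big)\,\chi\Big(\frac{\langle e,w\rangle}{|w|}\Big)\,\big(|w|^2-\langle e,w\rangle^2\big),$$

and $T=0$ when $w=0$. This term ties $z_{\pi_s}$ to $z_{\pi_t}$, but only when their four entries are already positive and comparable. It vanishes identically off the path. Moreover,

$$T(z)=0\quad\text{if }\min\{|x_{\pi_t}|,|y_{\pi_t}|\}\le\tau.\tag{4}$$

Indeed, then either $|w|\le0.9r$, or $\langle e,w\rangle\le\frac{\sqrt3}2|w|+\frac\tau2\le0.9|w|$.

**The penalties.** These supply curvature where the coupling is not fully switched on. Let $\sigma$ run over the $5\ell+1$ powers of two in $[n^{-4},n]$, and put $\theta=\sigma/(8(t-s))$. Note that $2\tau<\theta\le\sigma/8$.

Let $U=\{\pi_s,\dots,\pi_t\}$ on the path and $U=\{a\}$ off the path. For $u\in U$ and $d(u)\le i\le t$, define the *pieces*

$$p^y_{u,i}=-y_u+\sqrt{|(x_{u,i}+\tau)_-|^2+\theta^2}-4\theta\,(d(u)+i-2s),$$

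$$p^x_{u,i}=-x_u+\sqrt{|(y_{u,i}+\tau)_-|^2+\theta^2}-4\theta\,(d(u)+i-2s).$$

Here the shift by $\tau$ and the negative part $\xi_-=\max\{-\xi,0\}$ act entrywise. The subtracted offsets lie in $[0,\sigma]$. The square roots are the masks: they treat all descendants of $u$ at level $i$ alike.

Off the path we add one constant piece, $-\sigma$. Let $g_\sigma$ be $S_\theta$ applied to the list of pieces, and put

$$\omega=\sqrt{|z_a|^2+(|z_{a,t}|-\tau)_+^2},\qquad E_\sigma=g_\sigma+\tfrac12\sqrt{\omega^2+\sigma^2}-\sigma,\qquad G_\sigma=\sigma^2\varphi(E_\sigma/\sigma).$$

All these functions are convex, and $|w|-\tau\le\omega\le|w|\le\sqrt2\,\nu(z)$.

**The Huber terms.** Curvature near the origin comes from the convex function $H(\xi)=|\xi|^2-(|\xi|-2r)_+^2$.

With a small absolute constant $\epsilon_0>0$, chosen below, we set

$$Q_\alpha=H(z_a)+H(z_{a,t})+\sum_\sigma G_\sigma+\epsilon_0T,\qquad F_\pi(z)=|z_\varnothing-(1,1)|^2+\sum_\alpha Q_\alpha(z).$$

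The function $F_\pi$ is symmetric in $x$ and $y$.

### 3.3 Curvature

**Lemma 3.** *Every cell has the following properties.*

1. *$Q\ge0$ and $Q(0)=0$. Also $Q(z^\pi)\le12r$ on the path, and $Q(z^\pi)=0$ off the path.*
2. *$|Q'|\le C\nu(z)\nu(h)$ and $Q''\le C\ell^2(t-s)\nu(h)^2$.*
3. *If $|z|\le4\sqrt n$, then $Q''\ge c\big(|w(h)|^2-\langle e,w(h)\rangle^2\big)$.*

*Proof.* Every piece is at most $2\nu(z)+\theta$. Hence $E_\sigma\le3\nu(z)-\sigma/4$, and

$$G_\sigma=0\ \text{ and }\ G_\sigma'=0\quad\text{if }\sigma\ge12\nu(z).\tag{5}$$

*Part 1.* All terms are nonnegative, and they vanish when $\nu(z)=0$. This covers $z=0$, and also $z=z^\pi$ off the path. On the path, at $z^\pi$, every piece is at most $-1+\theta$ and $\omega\le2$. Thus $E_\sigma\le\theta-\sigma/2<0$ and $G_\sigma=0$. Also $T=0$ because $w=2e$. Finally, $H(\xi)\le4r|\xi|$.

*Part 2.* Each piece satisfies $|p'|\le2\nu(h)$ and $p''\le\nu(h)^2/\theta$. By Lemma 2,

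$$|g_\sigma'|\le2\nu(h),\qquad g_\sigma''\le(32\ell+1)\nu(h)^2/\theta.$$

The first two derivatives of $\sqrt{\omega^2+\sigma^2}$ are bounded by $|w(h)|$ and $|w(h)|^2/\sigma$. Therefore

$$|G_\sigma'|\le3\sigma\nu(h),\qquad G_\sigma''=\varphi''\cdot(E_\sigma')^2+\sigma\varphi'\cdot E_\sigma''\le C\ell(t-s)\nu(h)^2.$$

By (5), the first bounds form a geometric sum over $\sigma<12\nu(z)$. The second bounds are summed over $5\ell+1$ scales.

For $j\le2$, the $j$th derivative of each cutoff in $T$ has norm at most $C|w|^{-j}$, in any dimension. Hence

$$|T'|\le C|w||w(h)|,\qquad|T''|\le C_1|w(h)|^2\tag{6}$$

with an absolute constant $C_1$. The Huber terms obey bounds of the same form, and part 2 follows.

*Part 3.* Suppose first that $|w|>r$ and $\langle e,w\rangle>0.99|w|$. Near such a point $T=|w|^2-\langle e,w\rangle^2$. The other terms are convex, so the claim holds.

At all remaining points we show that

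$$(Q-\epsilon_0T)''\ge c_1|w(h)|^2\tag{7}$$

with an absolute $c_1>0$. By (6), the choice $\epsilon_0=c_1/(2C_1)$ then finishes the proof.

If $|w|\le r$, the Huber terms give (7). So let $|w|>r$ and $\langle e,w\rangle\le0.99|w|$. We claim that

$$g_\sigma\ge-\tfrac12\langle e,w\rangle-2\sigma.$$

On the path, this follows by averaging the four pieces with $u\in\{\pi_s,\pi_t\}$ and $i=d(u)$. Off the path it follows from the constant piece.

Since $r<|w|\le4\sqrt n$, there is a scale with $|w|/2000<\sigma\le|w|/1000$. For this scale,

$$E_\sigma\ge\tfrac12\big(|w|-\tau-\langle e,w\rangle\big)-3\sigma\ge2\sigma-\tau/2>\sigma.$$

Thus $G_\sigma''=\sigma E_\sigma''$. Convexity of $\omega$ gives $((\omega^2)')^2\le2\omega^2(\omega^2)''$, and so

$$G_\sigma''\ge\frac\sigma2\Big(\sqrt{\omega^2+\sigma^2}\Big)''\ge\frac{\sigma^3(\omega^2)''}{4(\omega^2+\sigma^2)^{3/2}}\ge c\,(\omega^2)''.$$

If $|z_{a,t}|\ge2\tau$, then $(\omega^2)''\ge|w(h)|^2$. Otherwise $(\omega^2)''\ge2|h_a|^2$, and $H(z_{a,t})$ contributes $2|h_{a,t}|^2$. This proves (7). ∎

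**Lemma 4.** *For $K=C\ell$ with a suitable absolute $C$, the following hold.*

1. *$F_\pi\ge0$, $F_\pi(0)=2$ and $F_\pi(z^\pi)\le24n^{-2}$.*
2. *$F_\pi(z)\le K|z|^2+4$ and $|\nabla F_\pi(z)|\le K(|z|+1)$.*
3. *If $|z|\le4\sqrt n$, then $cB_\pi(h)\le F_\pi''\le Cn\ell^3\|h\|^2$.*

*Proof.* There are $2n-1$ cells on the path, which gives part 1. Cells with the same interval involve disjoint sets of nodes, so $\sum_\alpha\nu_\alpha(h)^2\le2(\ell+1)|h|^2$. By Lemma 3 and Cauchy–Schwarz, $|\nabla\sum_\alpha Q_\alpha(z)|\le C\ell|z|$. Part 2 follows by integration from $0$.

Fix an interval, and in each of its cells select a level at which $\nu_\alpha(h)$ is attained. The selected nodes form an antichain. Thus the sum of $\nu_\alpha(h)^2$ over these cells is at most $\|h\|^2$. Since the intervals have total length $n(\ell+1)$, the upper bound in part 3 follows.

For the lower bound, $|w(h)|^2-\langle e,w(h)\rangle^2$ is the squared distance from $w(h)$ to $\mathbb Re$. It is at least the sum of $|h_v|^2$ over the off-path nodes occurring in $w$, plus $\frac12|h_{\pi_s}-h_{\pi_t}|^2$ if the cell is on the path. Every off-path node occurs in the unit-length cell of its parent. The root term of $F_\pi$ supplies $|h_\varnothing|^2$. ∎

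### 3.4 What a slice reveals

The next lemma places no restriction on $x$.

**Lemma 5.** *If $|y_v|\le\tau$ for all $v\succeq\pi_k$, then $F_\pi(x,y)=F_{\pi'}(x,y)$ for every $x$ and every $\pi'$ with $\pi'_k=\pi_k$.*

*Proof.* Only $T$ and $g_\sigma$ depend on the path. Consider a cell $(a,[s,t])$. If $a$ and $\pi_k$ are incomparable, the cell is off both paths. If $t\le k$, its definition uses only $\pi_k$.

In the remaining case, let $b$ be the longer of the words $a$ and $\pi_k$. Then $b\in U$, and $|y_v|\le\tau$ for all $v\succeq b$. By (4), $T=0$ for both paths.

Let $u\in U$ be strictly longer than $b$. Since $x_{u,i}$ is a subvector of $x_{b,i}$,

$$p^y_{u,i}\le p^y_{b,i}+2\tau-4\theta<p^y_{b,i}-2\theta.$$

Next, $(y_{u,i}+\tau)_-=0$, while $|(x_{b,d(u)}+\tau)_-|\ge-x_u-\tau$. Since $i\ge d(b)+1$,

$$p^x_{u,i}\le p^y_{b,d(u)}+2\tau+\theta-4\theta<p^y_{b,d(u)}-2\theta.$$

If the constant piece is present, then $b=a$ and $-\sigma<p^y_{a,s}-2\theta$.

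By Lemma 2, all these dominated pieces can be deleted. The remaining pieces have $a\preceq u\preceq b$, and they are the same for $\pi$ and $\pi'$. ∎

## 4 Lower bounds

### 4.1 Linear convergence

We make distant queries uninformative and then join several copies of the construction at decreasing scales. Put

$$P(z)=2K|z|^2,\qquad\psi_\pi=Kn\,\varphi\Big(11+\frac{F_\pi-P}{Kn}\Big),\qquad\gamma_\pi(z)=\chi\big(1-|z-z^\pi|^2\big).$$

By Lemma 4, $\psi_\pi$ vanishes for $|z|\ge4\sqrt n$. The function $\gamma_\pi$ vanishes there too, and also when $|y_{\pi_n}|\le\tau$.

Let $\Pi=(\pi^0,\dots,\pi^{m-1})$ be a list of paths. The variables are now $z=(z^0,\dots,z^{m-1})$, and the two blocks collect all $x^j$ and all $y^j$. Write $\bar z^j=r^{-j}z^j$ and define

$$f_\Pi(z)=\sum_{j=0}^{m-1}r^{2j}\Big(P(\bar z^j)+\Gamma_j\,\psi_{\pi^j}(\bar z^j)\Big),\qquad\Gamma_j=\prod_{i<j}\gamma_{\pi^i}(\bar z^i).\tag{8}$$

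Extend the norms by $B_\Pi(h)=\sum_jB_{\pi^j}(h^j)$ and $\|h\|^2=\sum_j\|h^j\|^2$.

**Lemma 6.** *We have $f_\Pi(0)-f_\Pi^*\le2$ and, on the whole space,*

$$cB_\Pi(h)\le f_\Pi''\le Cn\ell^3\|h\|^2.\tag{9}$$

*If $|\bar y^{m-1}|>4\sqrt n$, or if the entry of $\bar y^{m-1}$ at the last node of $\pi^{m-1}$ has absolute value less than $\tau$, then*

$$f_\Pi(z)-f_\Pi^*\ge c\,\ell^{-1}r^{2(m-1)}.\tag{10}$$

*Proof.* First consider $\Phi_\pi=P+\psi_\pi$. Then

$$\Phi_\pi''=\varphi'F_\pi''+(1-\varphi')P''+\frac{\varphi''}{Kn}(F_\pi'-P')^2.$$

The derivatives of $\varphi$ vanish outside the ball $|z|\le4\sqrt n$. Inside it, the last term lies in $[0,CK|h|^2]$. By Lemmas 1 and 4, both $P''$ and $\Phi_\pi''$ lie between $cB_\pi(h)$ and $Cn\ell^3\|h\|^2$. Also $0\le\psi_\pi\le CKn$ and $|\nabla\psi_\pi|\le CK\sqrt n$.

Since $\varphi$ lies above its affine part, $\Phi_\pi\ge F_\pi+A$ for a constant $A$, with equality when $|z|^2\le5n$. Hence

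$$\Phi_\pi(0)-\min\Phi_\pi\le2,\qquad\Phi_\pi(z^\pi)-\min\Phi_\pi\le24n^{-2}.$$

By strong convexity and Lemma 1, the minimizer $\hat z^\pi$ of $\Phi_\pi$ satisfies $|\hat z^\pi-z^\pi|^2\le C\ell/n<0.01$. In particular $\gamma_\pi=1$ near $\hat z^\pi$.

Now differentiate (8) twice. The terms in which no $\Gamma_j$ is differentiated give

$$\sum_j\big((1-\Gamma_j)P''+\Gamma_j\Phi_{\pi^j}''\big),$$

where the $j$th term is taken at $\bar z^j$ in direction $h^j$. This sum satisfies (9).

For the other terms put $\xi_j=\sum_{i<j}r^{j-i}|h^i|$, so that $\sum_j\xi_j^2\le4r^2|h|^2$. The functions $\gamma_\pi$ take values in $[0,1]$ and have bounded first and second derivatives. Thus $|r^j\Gamma_j'|\le C\xi_j$ and $|r^{2j}\Gamma_j''|\le C\xi_j^2$. The other terms are therefore bounded in absolute value by

$$C\sum_j\big(K\sqrt n\,\xi_j|h^j|+Kn\,\xi_j^2\big)\le C\ell n^{-5/2}|h|^2.$$

By Lemma 1, for large $n$ this changes only the constants in (9).

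All $\Gamma_j$ equal $1$ near the point with $\bar z^j=\hat z^{\pi^j}$. This point is stationary, so it is the minimizer of $f_\Pi$. Since $\Phi_\pi\ge0$, we get $f_\Pi^*\ge\min\Phi_{\pi^0}$. Also $f_\Pi(0)=\Phi_{\pi^0}(0)$, so the initial gap is at most $2$.

Finally, either hypothesis of (10) implies $\|\bar z^{m-1}-\hat z^{\pi^{m-1}}\|\ge1/2$. In the first case we use Lemma 1, and in the second the fact that the norm dominates each coordinate. Then (9) and Lemma 1 give (10). ∎

**Theorem 1.** *There are absolute constants $c,C,\kappa_0>0$ such that for all $\kappa\ge\kappa_0$ and $N\ge1$ there is a finite family of functions on $\mathbb R^M\times\mathbb R^M$, with $\ln M\le C\kappa\ln(\kappa N)$, having the following properties.*

1. *Each function is $\kappa$-conditioned in a Euclidean block norm that depends on the function.*
2. *All functions are $\kappa$-conditioned in one common block norm, and $\kappa^2$-conditioned in the standard Euclidean norm.*
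3. *For every randomized method making $N$ slice queries, the family contains $f$ on which the output $z$ satisfies, with probability at least $1/2$,*

$$f(z)-f^*\ge\frac{c}{\ln\kappa}\exp\Big(-\frac{CN\ln^5\kappa}{\kappa}\Big)\,(f(0)-f^*).$$

*The method may know the family, the common norm and the constants $\mu,L$ for all three norms.*

*Proof.* By (9) and Lemma 1, $f_\Pi$ is $C_0n\ell^4$-conditioned both in $\sqrt{B_\Pi}$ and in $\|\cdot\|$, for an absolute $C_0\ge1$. In the standard norm the bound is $n+1$ times larger. None of the constants depends on $\Pi$.

Let $n$ be the largest power of two with $C_0n\ell^4\le\kappa$. Then $n\ge c\kappa/\ln^4\kappa$. Put

$$m=\lfloor N/n\rfloor+1,\qquad D=64(N+1)n^{13},$$

and take the family of all $f_\Pi$. Parts 1 and 2 and the dimension bound hold.

Fix the random choices of the method. Regard $\Pi$ as a word of $mn>N$ letters, drawn independently and uniformly. For $k=jn+i$ with $1\le i\le n$, call a block vector $y$ *$k$-blind* if

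$$|\bar y^j|>4\sqrt n\qquad\text{or}\qquad|\bar y^j_v|<\tau\ \text{ for all }v\succeq\pi^j_i.$$

The same definition applies to $x$. The $k$-blind vectors form an open set determined by the first $k$ letters.

If $y$ is $k$-blind, then $f_\Pi(\cdot,y)$ depends only on the first $k$ letters. For the summands of (8) before $j$ this is clear. For summand $j$ it follows from Lemma 5 or from $\psi_{\pi^j}=0$. In the later summands the hidden terms are multiplied by $\gamma_{\pi^j}(\bar z^j)=0$. By openness, the germ along the slice also depends only on the first $k$ letters.

Now fix $y$ and the first $k-1$ letters. If $|\bar y^j|\le4\sqrt n$, at most $16n/\tau^2=16n^{13}$ entries of $\bar y^j$ have absolute value at least $\tau$. The $D$ choices of the $k$th letter give disjoint subtrees. So $y$ fails to be $k$-blind with probability at most

$$\frac{16n^{13}}{D}=\frac1{4(N+1)}.\tag{11}$$

Consider an auxiliary run in which query $k$ is answered using $\Pi$ with all letters after the $k$th replaced by $1$. On inconsistent histories, extend the method in any fixed way. In this run, query $k$ depends only on the first $k-1$ letters, so (11) applies to it. If every query $k$ is $k$-blind, the auxiliary run coincides with the true run, by induction on $k$.

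The auxiliary output does not depend on the last letter of $\Pi$. By the same count, it satisfies a hypothesis of (10) except with probability (11). A union bound shows that, with probability at least $1/2$, the true output satisfies

$$f_\Pi(z)-f_\Pi^*\ge\frac c\ell\,n^{-6N/n}\ge\frac{c}{\ln\kappa}\exp\Big(-\frac{CN\ln^5\kappa}{\kappa}\Big).$$

The initial gap is at most $2$. Averaging over the random choices of the method, and then selecting one $\Pi$, gives part 3. ∎

Strong convexity implies the Polyak–Łojasiewicz inequality. The theorem therefore also applies to the Polyak–Łojasiewicz and composite classes of [19].

### 4.2 Polynomial convergence

The sublinear bound of Proposition 1 is nearly optimal as well.

**Corollary 1.** *Let $N$ exceed an absolute constant. In a suitable dimension, for every randomized method making $N$ slice queries there is a smooth convex $f$ such that, with probability at least $1/2$,*

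$$f(z)-f^*\ge\frac{c\,LR^2}{N\ln^5N}.$$

*Here $L$ and $R$ are as in Proposition 1. They may be measured either in an unknown Euclidean block norm or in a block norm known to the method.*

*Proof.* Repeat the preceding proof with $n$ the power of two in $(N,2N]$, so that $m=1$. The error is at least $c/\ell$. In either norm $R^2\le2(f(0)-f^*)/\mu\le4/\mu$. Hence $LR^2\le Cn\ell^4$. ∎

## 5 Application: the complexity of two-block minimization

Consider the functions that are $\kappa$-conditioned in some unknown Euclidean block norm and $\kappa_2$-conditioned in the standard norm, with known constants $\mu,L$. Let $N(\kappa,\kappa_2,\varepsilon)$ be the least number of slice queries that suffices, in every dimension and for every such function, to reach $f(z)-f^*\le\varepsilon(f(0)-f^*)$ with probability at least $2/3$.

**Corollary 2.** *Let $q=\min\{\kappa,\sqrt{\kappa_2}\}$ exceed an absolute constant, and let $0<\varepsilon\le1/q$. Then*

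$$\frac{c\,q}{\ln^5q}\,\ln\frac1\varepsilon\ \le\ N(\kappa,\kappa_2,\varepsilon)\ \le\ C\,q\,\ln\frac1\varepsilon.$$

*Proof.* The fast gradient method has relative error at most $2(1-\kappa_2^{-1/2})^N$ after $N$ gradients [16, Section 2.2]. Together with Proposition 1, this gives the upper bound.

The family of Theorem 1 with parameter $q$ belongs to the class. So a successful method must satisfy $\varepsilon\ge(c/\ln q)\exp(-CN\ln^5q/q)$. For large $q$ we have $c/\ln q\ge\sqrt\varepsilon$, and the lower bound follows. ∎

Thus, in the worst case, no combination of block solvers, momentum and learned preconditioners beats the better of plain AM and the fast gradient method by more than a factor $O(\ln^5q)$.

## 6 Polynomial dimension under convex block subproblems

The tree was needed because a slice can be inspected everywhere. The solution of a convex subproblem is certified locally, and this allows a much smaller construction.

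**Theorem 2.** *For the proximal oracle, Theorem 1 holds with $M\le CN^2\kappa^{14}$.*

*Proof.* Let $F$ be the function of Section 3 for a one-letter alphabet. Its variables are $z_0,\dots,z_n\in\mathbb R^2$. Let $\beta_i\in[1,2(\ell+1)]$ be the number of intervals in $\mathcal I$ with endpoint $i$. We claim that if $|y_k|\le\tau$, and $|z_i|\le\tau$ for all $i>k$, then

$$F(z)=F(z_0,\dots,z_k,0,\dots,0)+\sum_{i>k}\beta_i|z_i|^2.\tag{12}$$

The Huber terms account for the last sum. No other term depends on the later coordinates:

- Cells with $t\le k$ do not contain them.
- In cells with $s>k$, the coupling and the penalties vanish by (4) and (5).
- If $s\le k<t$, then $T=0$ and $\omega=|z_s|$. The proof of Lemma 5 deletes the pieces with $d(u)>k$. In the remaining pieces, the negative parts at levels $i>k$ are zero.

Take $n,m,D$ as in Theorem 1. Use variables $z_0$ and $z_{(i,a)}\in\mathbb R^2$ for $1\le i\le n$ and $1\le a\le D$. A word $\pi$ now selects the nodes $\pi_0=0$ and $\pi_i=(i,\pi(i))$, where $\pi(i)$ is its $i$th letter. Redefine

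$$F_\pi(z)=F(z_{\pi_0},\dots,z_{\pi_n})+\sum_{i=1}^n\sum_{a\ne\pi(i)}\beta_i|z_{(i,a)}|^2.$$

Define $z^\pi$ and $B_\pi$ as before, with the unselected nodes regarded as off the path. In each block, let the common norm be the largest Euclidean norm of a level.

Lemma 1 holds with the same proof. Lemma 4 holds because the added quadratic has eigenvalues between $2$ and $4(\ell+1)$ on the unselected coordinates. Define $f_\Pi$ by (8). The proof of Lemma 6 then applies unchanged.

For $k=jn+i$ with $1\le i\le n$, define $f^{[k]}$ by making two changes in (8). First, set $\Gamma_{j'}=0$ for $j'>j$. Second, in copy $j$ put zeros in the arguments of $F$ after level $i$, and treat all nodes of the later levels as unselected.

The function $f^{[k]}$ depends only on the first $k$ letters. It is continuous and differs from $2K|z|^2$ by a bounded function. It coincides with $f_\Pi$ near every point where $|\bar z^j|>4\sqrt n$. By (12), it also does so near every point where

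$$|\bar y^j_{\pi^j_i}|<\tau\qquad\text{and}\qquad|\bar z^j_{\pi^j_{i'}}|<\tau\ \text{ for all }i'>i.\tag{13}$$

Draw $\Pi$ uniformly, and consider the auxiliary run in which query $k$ is answered using $f^{[k]}$. By symmetry, suppose the query is $(y,\rho)$. A minimizer $\tilde x$ of $f^{[k]}(\cdot,y)+\rho$ exists by coercivity. Choose one by a fixed rule. Then $y$ depends only on the first $k-1$ letters, and $\tilde x$ only on the first $k$.

If $|\bar y^j|\le4\sqrt n$, the first condition in (13) fails with probability at most (11). Next condition on the first $k$ letters, which fixes $z=(\tilde x,y)$. If $|\bar z^j|\le4\sqrt n$, at most $16n^{13}$ of its nodes have norm at least $\tau$. Each such node at a later level is selected with probability $1/D$. So the second condition also fails with probability at most (11).

Hence, except with probability $1/(2(N+1))$, we have $f_\Pi=f^{[k]}$ near $(\tilde x,y)$. In that case $\tilde x$ is a local minimizer of the strongly convex function $f_\Pi(\cdot,y)+\rho$. It is therefore the true answer, and the two germs agree.

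The output is treated as in Theorem 1. The total failure probability is at most $1/2$, and the same error bound follows. Finally, $M=m(nD+1)\le CN^2\kappa^{14}$. ∎
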